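# A Complexity Classification of Active Information Acquisition for Time-Invariant Targets under Unknown Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informative trajectories for sensing robots are commonly planned by pruned tree search, and this method has been extended to targets driven by arbitrary unknown inputs. We determine for which targets near-optimal planning is possible in polynomial time. The target is any fixed linear time-invariant system with rational data and positive definite process noise. The sensor moves on a finite graph and satisfies the rank condition of the unknown input filter. For state matrix $A$ and disturbance matrix $G$, the answer is governed by
$$\kappa=\operatorname{rank}[\,G\ \ AG\ \cdots\ A^{n-1}G\,]-\operatorname{rank}G .$$
If $\kappa\le1$, minimizing the determinant of the terminal state error covariance has a fully polynomial-time approximation scheme, with no assumption of stability, detectability or bounded error. The existence of a trajectory with bounded error is then decidable in polynomial time. This case includes targets without unknown inputs. If $\kappa\ge2$, approximation within some factor exponential in the horizon is NP-hard, and bounded tracking is undecidable. For $\kappa=2$, undecidability rests on a recent preprint on $2\times2$ matrix mortality. We also classify the joint state and input cost, which is hard for some targets whose state cost is easy. A planar constant-velocity target with unknown acceleration has $\kappa=2$.

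## I. Introduction

Active Information Acquisition (AIA) asks how a mobile sensor should move in order to estimate a target as accurately as possible. For linear Gaussian models it is a deterministic control problem on error covariances [2], [4], whose search tree grows exponentially with the horizon. Reduced Value Iteration (RVI) prunes this tree and bounds the resulting loss [3], [4].

Wakulicz, Kong and Sukkarieh [1] extended this approach to targets with arbitrary unknown disturbances, using the filter of [5]. They posed a joint cost for the state and the disturbance, and proposed optimizing the state cost in its place. Their guarantees, like those of [3], [4], depend on the peak error of the optimal trajectory. This peak is not known in advance and may be exponential in the horizon. Their bounds also require the matrix $\widetilde F_kQ_{k-1}\widetilde F_k^{\mathrm T}$ of [1, Lemma 3] to be nonsingular. Unbiasedness gives $\widetilde F_kG_{k-1}=0$, so this fails whenever a disturbance is present.

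Other methods do not settle whether efficient near-optimal planning is possible. Point-based value iteration assumes a stable target and a bounded set of covariances [7]. Mixed-integer formulations are exact but have no polynomial time bound [8]. Greedy scheduling has a constant-factor guarantee for a batch cost [9], and static design problems have approximation schemes in fixed dimension [10]. The inapproximability result of [11] lets the state dimension grow. The existence of a schedule with bounded error is characterized in [12], without unknown inputs or motion constraints.

In this paper we fix a time-invariant target with positive definite process noise and classify the complexity of planning on finite sensor graphs. Firstly, for $\kappa\le1$ we give a fully polynomial-time approximation scheme (FPTAS) for the state cost. To our knowledge, no such scheme was known for general unstable targets even without unknown inputs. Secondly, we prove that every other target is NP-hard to plan for, and we find the different boundary that applies to the joint cost. Finally, we show that the existence of a trajectory with bounded error passes from polynomial time to undecidable between $\kappa=1$ and $\kappa=2$.

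Several tools are borrowed. Reducing an unknown input filter to an ordinary one is classical [13], as is the nonexpansiveness of Riccati maps under multiplicative comparison [14]. Our maximum-volume selections follow work on kernels and spanners [15]–[17]. The use of matrix mortality for stability questions follows [18]. The main new steps are Lemmas 3 and 4, which show that polynomially many nodes suffice even when the covariances are exponentially ill-conditioned.

## II. Preliminaries and Problem Formulation

### A. Filtering with unknown inputs

The sensor, the target and the measurements obey
$$x_{k+1}=f(x_k,u_k),\qquad y_{k+1}=Ay_k+Gd_k+w_k,\qquad z_k=C_{x_k}y_k+v_k .$$
Here $y_k\in\mathbf R^n$, and $d_k\in\mathbf R^{n_d}$ is arbitrary. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R_{x_k})$ are independent. The initial error covariance is $\Sigma_0$, and measurements start at $k=1$. The following assumptions hold throughout.

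**Assumption 1.** The target $(A,G,Q,\Sigma_0)$ is fixed and rational, with $Q\succ0$, $\Sigma_0\succeq0$ and $\operatorname{rank}G=n_d\ge0$.

**Assumption 2.** The sets $\mathcal X$ of sensor states and $\mathcal U$ of controls are finite. For every $x\in\mathcal X$, the matrices $C_x$ and $R_x\succ0$ are rational, and $\operatorname{rank}(C_xG)=n_d$.

The rank condition is the one needed for the filter of [5] to exist. Put $H_x=C_x^{\mathrm T}R_x^{-1}C_x$ and $\bar\Sigma_k=A\Sigma_{k-1}A^{\mathrm T}+Q$. The state and input error covariances of this filter are given by [1], [5], [6]
$$\Sigma_k^{-1}=\bar\Sigma_k^{-1}-\bar\Sigma_k^{-1}G(G^{\mathrm T}\bar\Sigma_k^{-1}G)^{-1}G^{\mathrm T}\bar\Sigma_k^{-1}+H_{x_k},\tag{1}$$
$$\Sigma^d_{k-1}=\big(G^{\mathrm T}C_{x_k}^{\mathrm T}(C_{x_k}\bar\Sigma_kC_{x_k}^{\mathrm T}+R_{x_k})^{-1}C_{x_k}G\big)^{-1}.\tag{2}$$
For $n_d=0$, (1) is the Kalman filter. Empty determinants equal one.

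**Definition 1.** Let $\mathcal R=\operatorname{im}[\,G\ AG\ \cdots\ A^{n-1}G\,]$. Set $\kappa=\dim\mathcal R-n_d$. Let $\rho_0$ be the spectral radius of the map induced by $A$ on $\mathbf R^n/\mathcal R$, with $\rho_0=0$ if $\mathcal R=\mathbf R^n$.

Put $m=n-n_d$ and $p=m-\kappa$. In a rational basis adapted to $\operatorname{im}G\subseteq\mathcal R$, write $y=(g,s)$ and $s=(\xi,\eta)$, where $g,\xi,\eta$ have dimensions $n_d,\kappa,p$. Then
$$G=\begin{bmatrix}I\\0\end{bmatrix},\quad A=\begin{bmatrix}A_{gg}&A_{gs}\\B&F\end{bmatrix},\quad B=\begin{bmatrix}B_c\\0\end{bmatrix},\quad F=\begin{bmatrix}F_c&F_{12}\\0&F_0\end{bmatrix}.$$
The pair $(F_c,B_c)$ is controllable, and $F_0$ has spectral radius $\rho_0$. The change of basis only adds a constant to $\log\det\Sigma_k$.

Partition $H=H_x$ according to $(g,s)$. Assumption 2 gives $H_{gg}\succ0$, so we can define
$$D_x=H_{gg}^{-1},\qquad K_x=-D_xH_{gs},\qquad M_x=H_{ss}-H_{sg}D_xH_{gs}\succeq0,$$
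$$F_x=F+BK_x,\qquad \Omega_x=Q_{ss}+BD_xB^{\mathrm T}.$$

**Lemma 1.** Let $P_k=(\bar\Sigma_k)_{ss}$, $Y_k=P_k^{-1}$ and $Z_k=(Y_k+M_{x_k})^{-1}$. Then $\Sigma_k$ is the covariance of $(K_{x_k}s+v,\ s)$ for independent $s\sim\mathcal N(0,Z_k)$ and $v\sim\mathcal N(0,D_{x_k})$. Moreover,
$$P_{k+1}=F_{x_k}Z_kF_{x_k}^{\mathrm T}+\Omega_{x_k},\qquad \det\Sigma_k=\det D_{x_k}\det Z_k,$$
$$Y_k\preceq Q_{ss}^{-1},\qquad \Sigma^d_{k-1}\succeq D_{x_k}.$$

Thus $P_k$ and $Z_k$ are the Kalman covariances of the *reduced model*
$$s_1\sim\mathcal N(0,P_1),\qquad s_{k+1}=F_{x_k}s_k+\omega_k,\qquad \omega_k\sim\mathcal N(0,\Omega_{x_k}),\tag{3}$$
in which $M_{x_k}^{1/2}s_k$ is measured with unit noise. Through $K_x$, the choice of sensor changes the dynamics of the $\kappa$ coordinates $\xi$. The law of the process $\eta_k$ does not depend on the sensor.

### B. Problem formulation

An instance consists of $x_0$, the table of $f$, the matrices $C_x,R_x$, and a horizon $N$. Its size $L$ is $N$ plus the bit length of the other data. Time-dependent sensors are covered, for a finite horizon, by including time in $x$.

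Following [1], we minimize over $\sigma\in\mathcal U^N$ either the *state cost* or the *joint cost*,
$$J(\sigma)=\log\det\Sigma_N,\qquad J^+(\sigma)=\log\det\Sigma_N+\log\det\Sigma^d_{N-1}.$$
An FPTAS returns a control sequence whose cost is within $\epsilon$ of the minimum, in time polynomial in $L$ and $1/\epsilon$. The corresponding determinant, or product of determinants, is then optimal within a factor $e^\epsilon$.

We also study *bounded tracking*: is there an infinite control sequence with $\sup_k\|\Sigma_k\|<\infty$?

Constants $c,c'>0$, the constants in $O(\cdot)$, and polynomials written $\mathrm{poly}$ depend only on the target. They may change from line to line.

Our pruning rule uses two notions.

**Definition 2.** Positive definite matrices or quadratic forms $X,X'$ are *$\lambda$-close* if $\lambda^{-1}X'\preceq X\preceq\lambda X'$.

**Definition 3.** A subset $\mathcal C'$ of a finite set $\mathcal C$ of positive definite matrices is a *$\delta$-core* if
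$$\max_{Y\in\mathcal C'}\det(Y+W)\ge(1-\delta)\max_{Y\in\mathcal C}\det(Y+W)\qquad\text{for all }W\succeq0 .$$

Let $\Pi=\operatorname{diag}(0_\kappa,I_p)$. In the reduced model, set
$$\theta^{-1}=1+\max_{k\le N}\operatorname{Tr}\operatorname{Cov}(\eta_k\mid\eta_N).$$
This is a rational number, computable in polynomial time from the target and $N$.

**Algorithm 1** (forward search with accuracy $\epsilon\in(0,1]$). A node is a pair $(x_k,Y_k)$, stored with a control sequence that produces it.

1. Set $\delta=1/\lceil 8nN/\epsilon\rceil$. Set $\Gamma=\theta\Pi$ for the state cost and $\Gamma=0$ for the joint cost.
2. Start with the nodes $(f(x_0,u),Y_1)$, $u\in\mathcal U$.
3. For $k=1,\dots,N-1$:
   - Scan the nodes. Assign $(x,Y)$ to an existing cluster if its centre $(x,Y^\circ)$ has the same $x$ and $Y+\Gamma$ is $(1+\delta)$-close to $Y^\circ+\Gamma$. Otherwise make it the centre of a new cluster.
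   - For the state cost, keep the $\delta$-core of each cluster given by Lemma 5 below. For the joint cost, keep only the centres.
   - Expand every kept node under every control, using Lemma 1.
4. Return the stored control sequence of least cost.

## III. Complexity of state and unknown disturbance tracking

Theorems 1–3 give the following classification under Assumptions 1 and 2. "Hard" means that, for some $c>0$, finding a trajectory within $cN$ of the optimal cost is NP-hard.

| Target | State cost | Joint cost | Bounded tracking |
|---|---|---|---|
| $\kappa=0$, or $\kappa=1$ and $\rho_0\le1$ | FPTAS | FPTAS | polynomial time |
| $\kappa=1$ and $\rho_0>1$ | FPTAS | hard | polynomial time |
| $\kappa\ge2$ | hard | hard | undecidable |

Each entry holds for every individual target in its row. Proofs are in the appendix.

### A. Approximation schemes

Noise in an unstable mode is amplified exponentially forward in time, but not backward. Solving each mode in its favourable direction gives polynomial bounds for every $F_0$.

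**Lemma 2.** Let $k\le N$. For $\eta_1,\dots,\eta_k\in\mathbf R^p$, let $r$ be the stacked vector of the residuals $r_j=\eta_{j+1}-F_0\eta_j$.

(a) $\max_j\|\eta_j\|\le\mathrm{poly}(N)\,(\|\eta_1\|+\|\eta_k\|+\|r\|)$.

(b) There is a sequence $e_1,\dots,e_k$, depending linearly on $r$, with residuals $r$ and $\max_j\|e_j\|\le\mathrm{poly}(N)\|r\|$.

(c) In the reduced model, $\operatorname{Cov}(\eta_j\mid\eta_k)\preceq\mathrm{poly}(N)I$ for $j\le k$. In particular, $\theta^{-1}\le\mathrm{poly}(N)$.

Let $\mathcal Y_k$ be the set of matrices $Y_k$ produced by all trajectories. Call a set of matrices *small* if it splits into $\mathrm{poly}(L)$ classes such that any two members of a class are $\mathrm{poly}(N)$-close.

**Lemma 3.** Let $k\le N$.

(a) If $\kappa\le1$, then $\mathcal Y_k+\theta\Pi$ is small.

(b) If $\kappa=0$, or if $\kappa=1$ and $\rho_0\le1$, then $\mathcal Y_k$ is small.

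Part (b) bounds the whole reachable set. For $\kappa=1$ and $\rho_0>1$ only part (a) is available, and adding $\theta\Pi$ discards information that matters. The next lemma shows that this information enters the state cost only through a determinant that is to be maximized.

**Lemma 4.** Fix $k<N$ and sensor states $x_k,\dots,x_N$. There are $W_1,W_2\succeq0$ and $\gamma\in\mathbf R$ such that the state cost obtained from $Y_k=Y$ is
$$\gamma+\log\det(Y+W_1)-\log\det(Y+W_2).$$
Moreover, $Y+W_1\succeq\theta\Pi$ for every $Y\in\mathcal Y_k$.

Clustering therefore controls the first determinant. A core controls the second.

**Lemma 5.** Let $\mu=\binom{2m}{m}$. Every finite set of rational positive definite $m\times m$ matrices has a $\delta$-core of size at most $(2\mu/\delta+1)^\mu$. For fixed $m$, it can be computed in polynomial time.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is an FPTAS

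(a) for the state cost, if $\kappa\le1$;

(b) for the joint cost, if $\kappa=0$, or if $\kappa=1$ and $\rho_0\le1$.

The peak error does not appear in this guarantee. The sensor matrices affect the running time only through their bit length, so nearly exact and nearly blind sensors are both allowed. Taking $n_d=0$ gives an FPTAS for Gaussian AIA on a finite graph, for every fixed $A$ and $Q\succ0$.

### B. Hardness of approximation

When $\kappa\ge2$, the sensor can make the estimation error carry out arbitrary matrix multiplications. Call a matrix $\Psi$ *available* if $\Psi=F_c+B_cK_c$ for some rational $K_c$. Associate with it the sensor
$$z=(g-K_c\xi,\ \eta)+v,\qquad R=I,\tag{4}$$
which satisfies the rank condition.

**Lemma 6.** Let $\kappa\ge1$.

(a) Given finitely many rational $\kappa\times\kappa$ matrices, one can compute $\ell\ge1$ and a factorization of each into $\ell$ available matrices.

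(b) Suppose a trajectory uses sensors (4) with matrices $\Psi_1,\Psi_2,\dots$. Put $\Phi_{k,j}=\Psi_{k-1}\cdots\Psi_j$ and $\Phi_{k,k}=I$. Then $Z_k$ is $c$-close to $\operatorname{diag}(\Xi_k,I_p)$, where
$$\Xi_k=\sum_{j=1}^k\Phi_{k,j}\Phi_{k,j}^{\mathrm T}$$
and $c$ depends only on the target.

**Theorem 2.** Under Assumptions 1 and 2, in each case below there is $c>0$ such that finding a trajectory within $cN$ of the optimal cost is NP-hard.

(a) $\kappa\ge2$, for either cost. This holds even when all sensor matrices come from one fixed finite library.

(b) $\kappa=1$ and $\rho_0>1$, for the joint cost.

With a fixed library, Lemma 1 and (2) show that the costs of any two trajectories differ by $O(N)$. The gap in (a) therefore has the largest possible order.

Part (b) concerns the replacement of the joint cost by the state cost proposed in [1]. For those targets, the replacement turns a hard problem into one with an FPTAS.

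### C. Existence of a trajectory with bounded error

Regard $\mathcal X$ as a directed graph with edges $x\to f(x,u)$. Along a walk $x_1,x_2,\dots$, the *orbit* of $s$ is given by $s_1=s$ and $s_{j+1}=F_{x_j}s_j$. It is *hidden* if $M_{x_j}s_j=0$ for all $j$.

For a strongly connected component $\mathcal K$ and $x\in\mathcal K$, let $\mathcal V_x$ be the subspace of vectors hidden along every walk in $\mathcal K$ from $x$. Let
$$\mathcal D=\{(\xi,\eta):F_0^j\eta\to0\}.$$
If $\kappa=1$, let $\mathbf e$ be the unit vector in the $\xi$ direction, and define $a_x$ by $F_x\mathbf e=a_x\mathbf e$.

**Lemma 7.** Let $\kappa\le1$. Bounded tracking is possible if and only if some component $\mathcal K$, reachable from $x_0$ and containing a cycle, satisfies both conditions below.

(i) $\mathcal V_x\subseteq\mathcal D$ for every $x\in\mathcal K$.

(ii) Either $\kappa=0$, or $M_x\mathbf e\ne0$ for some $x\in\mathcal K$, or some cycle in $\mathcal K$ has $\prod|a_x|<1$.

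For $\kappa\ge2$ we use *mortality*, the question whether some nonempty product of matrices from a given finite family is zero. It is undecidable for integer matrices of size $3\times3$ [19]. By a recent preprint it is also undecidable for size $2\times2$, even for families of 5,799 matrices [20, Corollary 1.2].

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) If $\kappa\le1$, bounded tracking is decidable in polynomial time.

(b) If $\kappa\ge2$, bounded tracking is undecidable. Moreover, no computable function of the instance bounds $\inf_\sigma\sup_k\|\Sigma_k\|$ on all instances for which this quantity is finite.

The preprint [20] is used only for the case $\kappa=2$ of part (b). That part shows that, for $\kappa\ge2$, a horizon-independent bound on the peak error cannot in general be computed in advance.

## IV. Illustrative Examples

Consider the constant-velocity target in $\mathbf R^b$ with unknown acceleration and rational sampling period $\tau>0$:
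$$A=\begin{bmatrix}I_b&\tau I_b\\0&I_b\end{bmatrix},\qquad G=\begin{bmatrix}\tfrac{\tau^2}{2}I_b\\ \tau I_b\end{bmatrix}.$$
Take $g=\text{velocity}/\tau$ and $s=\text{position}-\tfrac\tau2\,\text{velocity}$. Then $F=I_b$ and $B=\tau^2I_b$, so $\kappa=b$.

On a line, both costs have an FPTAS. In the plane, which is the target simulated in [1], both are hard. Since $B$ is invertible, every rational $2\times2$ matrix is available, and the proof of Theorem 3(b) applies with $\ell=1$. Bounded tracking of this target is therefore undecidable even with free switching among 5,799 sensors.

If the planar target is disturbed only along one known direction, then $\kappa=1$ and $\rho_0=1$, and all three problems are tractable.

For the middle row of the table, take the target on a line and append an independent mode $\eta_{k+1}=2\eta_k+w_k^\eta$. Its state cost has an FPTAS, while its joint cost is hard.

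## V. Conclusion and Discussions

For fixed time-invariant targets with positive definite process noise, and finite sensor graphs satisfying the rank condition, the complexity of AIA is determined by $\kappa$ and $\rho_0$. Unknown inputs let the choice of sensor alter the error dynamics in $\kappa$ directions. For the state cost, one such direction can be handled, however unstable the target is. Two directions are enough to encode arbitrary $2\times2$ matrix products.

The degree of the polynomial in Theorem 1 grows quickly with $n$, so Algorithm 1 establishes tractability and is not yet a practical planner. The lower bounds are worst cases over sensors, and particular physical sensors may be easier. For a general target, the reductions also use motion constraints. The classification under free switching, and for time-varying targets or continuous sensor spaces, is not addressed here.

## VI. Appendix A: Proofs for main results

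We repeatedly use two facts. If $X\succ0$ and $X_{\eta\eta}\preceq t^{-1}I$, then
$$X^{-1}\succeq\operatorname{diag}(0,X_{\eta\eta}^{-1})\succeq t\Pi.\tag{5}$$
If a basis of maximum volume is chosen from a finite set of vectors, then every vector of the set has coordinates in $[-1,1]$ in that basis, by Cramer's rule.

### A. Proof of Lemma 1

By block inversion, the first two terms of (1) sum to $\operatorname{diag}(0,P_k^{-1})$. Completing the square in $g$ gives
$$y^{\mathrm T}\Sigma_k^{-1}y=(g-K_{x_k}s)^{\mathrm T}D_{x_k}^{-1}(g-K_{x_k}s)+s^{\mathrm T}Z_k^{-1}s .$$
This proves the description of $\Sigma_k$ and the formula for its determinant. The $s$ block of $A\Sigma_kA^{\mathrm T}+Q$ gives the recursion, and $P_k\succeq Q_{ss}$ by definition. Dropping $C_{x_k}\bar\Sigma_kC_{x_k}^{\mathrm T}$ from (2) gives $\Sigma^d_{k-1}\succeq D_{x_k}$. ∎

Marginalizing the reduced model shows that $v^{\mathrm T}Y_kv$ is the minimum, subject to $s_k=v$, of
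$$\mathcal E_\sigma(s)=s_1^{\mathrm T}Y_1s_1+\sum_{j<k}\Big(s_j^{\mathrm T}M_{x_j}s_j+\|s_{j+1}-F_{x_j}s_j\|^2_{\Omega_{x_j}^{-1}}\Big).\tag{6}$$
In particular, $Y_k$ is a Schur complement of a rational matrix of polynomial size. It therefore has $\mathrm{poly}(L)$ bits.

### B. Proofs for results in Section III-A

*Proof of Lemma 2.* Make $F_0$ upper triangular by a unitary change of basis, with diagonal entries $\lambda_i$. Coordinate $i$ satisfies
$$\eta^i_{j+1}=\lambda_i\eta^i_j+h^i_j,\qquad h^i_j=r^i_j+\sum_{l>i}(F_0)_{il}\eta^l_j .$$
If $|\lambda_i|\le1$, solve forward from $\beta_i=\eta^i_1$. Otherwise solve backward from $\beta_i=\eta^i_k$. In both cases
$$\max_j|\eta^i_j|\le|\beta_i|+\sum_j|h^i_j|.$$
Induction from $i=p$ down to $i=1$ loses a factor $O(N)$ at each stage, which proves (a). For (b), carry out the same construction with all $\beta_i=0$, return to the original basis, and take real parts.

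For (c), let $j<k$. The precision form of $(\eta_1,\dots,\eta_{k-1})$ given $\eta_k$ is
$$\eta_1^{\mathrm T}\operatorname{Cov}(\eta_1)^{-1}\eta_1+\sum_{i<k}r_i^{\mathrm T}Q_{\eta\eta}^{-1}r_i,$$
evaluated at $\eta_k=0$. By (a), it is at least $\sum_{i<k}\|\eta_i\|^2/\mathrm{poly}(N)$. Inverting proves the claim. ∎

*Proof of Lemma 3.* We first treat all cases except part (b) with $\kappa=0$.

In part (a), put $X=Y_k+\theta\Pi$. In part (b) with $\kappa=1$, put $X=Y_k$. In the latter case $\rho_0\le1$, so
$$(P_k)_{\eta\eta}\preceq\operatorname{Cov}(\eta_k)\preceq\mathrm{poly}(N)I.$$
By Lemma 1, Lemma 2(c) and (5), in both cases
$$\Pi/\mathrm{poly}(N)\preceq X\preceq cI.$$
If $\kappa=0$, one class suffices. If $\kappa=1$, then for $s=(\xi,\eta)$,
$$s^{\mathrm T}Xs\le2X_{11}\xi^2+2c\|\eta\|^2,\qquad X_{11}\xi^2\le2s^{\mathrm T}Xs+2c\|\eta\|^2,$$
and $\|\eta\|^2\le\mathrm{poly}(N)\,s^{\mathrm T}Xs$. So $X$ is $\mathrm{poly}(N)$-close to $\operatorname{diag}(X_{11},I)$. The bit bound gives $2^{-\mathrm{poly}(L)}\le X_{11}\le c$. Classifying by $\lfloor\log_2X_{11}\rfloor$ proves these cases.

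It remains to prove (b) for $\kappa=0$ and arbitrary $F_0$. Here $s=\eta$, $F_x=F_0$ and $\Omega_x=Q_{ss}$.

*Step 1: truncate the measurements.* Let $\bar{\mathcal E}_\sigma$ be (6) with $M_x$ replaced by $\bar M_x=M_x(I+M_x)^{-1}\preceq I$. Clearly $\bar{\mathcal E}_\sigma\le\mathcal E_\sigma$.

Given a sequence $\eta$, put $\eta'_j=(I+M_{x_j})^{-1}\eta_j$ for $j<k$, and $\eta'_k=\eta_k$. For $j<k$,
$$\eta_j^{\mathrm T}\bar M_{x_j}\eta_j=\eta_j'^{\mathrm T}M_{x_j}\eta'_j+\|\eta_j-\eta'_j\|^2 .$$
The terms of (6) that do not involve $M$ form a positive semidefinite quadratic form of norm $O(1)$. Hence $\mathcal E_\sigma(\eta')\le c\,\bar{\mathcal E}_\sigma(\eta)$. The minima of the two forms with $\eta_k$ fixed therefore agree within a constant factor.

*Step 2: separate the process noise.* By Lemma 2(b), write $\eta=o+e$, where $o_j=F_0^{j-1}o_1$. This linear decomposition does not depend on $\sigma$. Since $\bar M_x\preceq I$,
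$$\bar{\mathcal E}_\sigma(e)\le\mathrm{poly}(N)\|r\|^2,\qquad\text{while}\qquad\|r\|^2\le c\,\bar{\mathcal E}_\sigma(\eta).$$
The triangle inequality for $\bar{\mathcal E}_\sigma^{1/2}$ now shows that $\bar{\mathcal E}_\sigma(\eta)$ is $\mathrm{poly}(N)$-close to
$$\|r\|^2+\bar{\mathcal E}_\sigma(o)=\|r\|^2+o_1^{\mathrm T}O_\sigma o_1,$$
where
$$O_\sigma=Y_1+\sum_{j<k}(F_0^{j-1})^{\mathrm T}\bar M_{x_j}F_0^{j-1}.$$
Consequently, if two trajectories have $\lambda$-close matrices $O_\sigma$, their matrices $Y_k$ are $\lambda\,\mathrm{poly}(N)$-close.

*Step 3: count the matrices $O_\sigma$.* Write $Y_1$ and each possible summand of $O_\sigma$ as a sum of $p$ matrices $vv^{\mathrm T}$. This gives a list of at most $pN|\mathcal X|$ vectors. Each $O_\sigma$ uses at most $pN$ of them, and those span $\mathbf R^p$.

Let the columns of $V$ be a maximum-volume basis among the vectors used by $O_\sigma$. Each used vector satisfies $vv^{\mathrm T}\preceq pVV^{\mathrm T}$, so
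$$VV^{\mathrm T}\preceq O_\sigma\preceq p^2N\,VV^{\mathrm T}.$$
There are at most $(pN|\mathcal X|)^p$ possibilities for $V$. Classifying by $V$ completes the proof. ∎

*Proof of Lemma 4.* In the reduced model, the posterior precision $\Lambda$ of $(s_k,\dots,s_N)$ is the matrix of the form
$$s_k^{\mathrm T}Ys_k+\sum_{j=k}^Ns_j^{\mathrm T}M_{x_j}s_j+\sum_{j=k}^{N-1}\|s_{j+1}-F_{x_j}s_j\|^2_{\Omega_{x_j}^{-1}} .$$
Let $\Lambda'$ be the principal submatrix that omits $s_N$. Since $Z_N$ is the last diagonal block of $\Lambda^{-1}$,
$$\det Z_N=\det\Lambda'/\det\Lambda.$$
In both matrices, the block of variables after $s_k$ is positive definite and independent of $Y$. Eliminating it leaves $Y+W_1$ from $\Lambda'$ and $Y+W_2$ from $\Lambda$. Each $W_i$ is a Schur complement of a positive semidefinite matrix that does not involve $Y$. Lemma 1 now gives the formula.

For $Y\in\mathcal Y_k$, the matrix $(Y+W_1)^{-1}$ is the covariance of $s_k$ given $s_N$ and all measurements. Its $\eta\eta$ block is therefore at most $\operatorname{Cov}(\eta_k\mid\eta_N)\preceq\theta^{-1}I$. Apply (5). ∎

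*Proof of Lemma 5.* Let $\varphi(Y)\in\mathbf R^\mu$ list all minors of $Y$, including the empty one. For fixed $W$, $\det(Y+W)$ is a linear function of $\varphi(Y)$.

By exhaustive search, choose $Y^1,\dots,Y^t\in\mathcal C$ whose images form a maximum-volume basis of the span of $\varphi(\mathcal C)$. Then $\varphi(Y)=\sum_i\alpha_i(Y)\varphi(Y^i)$ with $|\alpha_i(Y)|\le1$. Divide $[-1,1]^t$ into cells of side $\delta/\mu$, and keep one matrix from each occupied cell. If $Y$ and $Y'$ share a cell, then for every $W\succeq0$,
$$|\det(Y+W)-\det(Y'+W)|\le\frac\delta\mu\sum_{i=1}^t\det(Y^i+W)\le\delta\max_{X\in\mathcal C}\det(X+W).$$
Taking $Y$ to be a maximizer proves the claim. ∎

### C. Proof of Theorem 1

*Accuracy.* Take a node $(x,Y)$ at time $k<N$ and any continuation from it. We show that some kept node at $x$, followed by the same continuation, costs at most $8n\delta$ more. Summing over $k$ then bounds the total loss by $\epsilon$.

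For the state cost, take $W_1,W_2$ from Lemma 4. The core of the cluster of $Y$ contains $Y'$ with
$$\det(Y'+W_2)\ge(1-\delta)\det(Y+W_2).$$
Both nodes belong to one cluster, so $Y'+\Gamma\preceq(1+\delta)^2(Y+\Gamma)$. This gives $Y'\preceq Y+3\delta(Y+\Gamma)$. Both $Y$ and $\Gamma$ are at most $Y+W_1$, so
$$Y'+W_1\preceq(1+6\delta)(Y+W_1).$$
The cost increases by at most $6m\delta-\log(1-\delta)\le8n\delta$.

For the joint cost, let $Y'$ be the centre, so that $P'_k\preceq(1+\delta)P_k$. By Lemma 1 and (2), this inequality passes with the same factor to $Z_j$, $\Sigma_j$, $P_{j+1}$ and $\Sigma^d_j$ for all $j\ge k$. The cost increases by at most $(n+n_d)\delta$.

*Running time.* At a given time and sensor state, no two centres have $(1+\delta)$-close matrices $Y+\Gamma$. By Lemma 3, these matrices lie in $\mathrm{poly}(L)$ classes, each consisting of mutually $\lambda$-close matrices with $\lambda=\mathrm{poly}(N)$.

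After a congruence, a class lies between $\lambda^{-1}I$ and $\lambda I$. Two such matrices whose entries differ by at most $\delta/(m\lambda)$ are $(1+\delta)$-close. A class therefore contains at most
$$(2m\lambda^2/\delta+1)^{m(m+1)/2}$$
centres. Together with Lemma 5, this bounds the number of nodes at every level by a polynomial in $L$ and $1/\epsilon$.

Every stored matrix belongs to an actual trajectory and has $\mathrm{poly}(L)$ bits. The closeness tests and the final comparison of determinants are exact rational computations in fixed dimension. ∎

### D. Proofs for results in Section III-B

*Proof of Lemma 6.* (a) By Heymann's lemma [21], controllability of $(F_c,B_c)$ gives a matrix $K_0$ and a vector $v$ such that $(F_c+B_cK_0,\ B_cv)$ is controllable. Controllability is an open condition, so both can be taken rational. In the controller canonical basis of this pair, every companion map
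$$\xi\mapsto(\xi_2,\dots,\xi_\kappa,\ h^{\mathrm T}\xi),\qquad h\in\mathbf Q^\kappa,$$
is available. One of these is the cyclic shift, whose $\kappa$th power is $I$.

Apply $i-1$ cyclic shifts, then an arbitrary companion map, then $\kappa-i$ cyclic shifts. The result replaces $\xi_i$ by an arbitrary rational linear function of $\xi$ and fixes the other coordinates. These operations include all row additions and all row scalings, including scaling by zero. By Gaussian elimination, they generate every rational matrix. All lengths are multiples of $\kappa$, so padding with cyclic shifts makes them equal.

(b) For the sensor (4), $D_x=I$ and $M_x=\Pi$, and $\Omega_x$ is a fixed matrix. The reduced model measures $\eta_j$ with unit noise, and
$$\xi_{j+1}=\Psi_j\xi_j+F_{12}\eta_j+\omega_j^\xi .$$
Estimate $\eta_j$ by its measurement. Estimate $\xi_j$ by running this recursion from zero on those measurements, without the noise term. The error covariance is at most $c\operatorname{diag}(\Xi_k,I)$, and so is $Z_k$.

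For the lower bound, condition on $\eta_1$, all $\omega^\eta_j$ and all measurement noises. These determine the measurements. The vectors $\xi_1$ and $\omega^\xi_j$ remain independent, with conditional covariances at least $c'I$. Hence $Z_k\succeq c'\operatorname{diag}(\Xi_k,0)$. Also $Z_k\succeq(Q_{ss}^{-1}+I)^{-1}$. Averaging these two bounds completes the proof. ∎

Both parts of Theorem 2 reduce from PARTITION, which is NP-complete [22]. Given positive integers $\nu_1,\dots,\nu_q$, it asks whether signs can be chosen so that $t=\sum_i\pm\nu_i$ is zero.

*Proof of Theorem 2(a).* Consider
$$S=\begin{bmatrix}0&0\\0&2\end{bmatrix},\quad U=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad V=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad E=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
Pad $S$, $U^{\pm1}$, $V^{\pm1}$ and $E$ with zeros to size $\kappa$. By Lemma 6(a), each is implemented by a *block*, that is, a path of $\ell$ sensors of type (4). These sensors form the library.

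Since $VU^aV^{-1}=U^{2a}$, the matrices $U^{\nu_i}$ and $U^{-\nu_i}$ are implemented by paths with the same number $O(\log(\nu_i+1))$ of blocks.

The sensor graph consists of the following pieces, in order:

- $T$ blocks $S$;
- for each $i$, a choice between the paths for $U^{\nu_i}$ and $U^{-\nu_i}$;
- two blocks $E$;
- an absorbing state carrying any sensor of the library.

Let $h$ be the number of blocks traversed after the first piece, and put $N=\ell(T+h)+1$. For a trajectory with signed sum $t$, the leading $2\times2$ block of $\Phi_{N,1}$ is
$$EU^tS^T=\begin{bmatrix}0&2^Tt\\0&0\end{bmatrix},$$
where $S^T$ is the $T$th power of $S$.

If $t\ne0$, then $\Xi_N\succeq I+\Phi_{N,1}\Phi_{N,1}^{\mathrm T}$ gives $\det\Xi_N\ge4^T$. By Lemmas 1 and 6(b), both costs are at least $T\log4-O(1)$.

If $t=0$, let $k\in\{N-1,N\}$. Every $\Phi_{k,j}$ that contains the whole last block $S$ is zero, because $ES=0$. The other $O(h)$ products have $O(h)$ factors each. Thus $\|\Xi_k\|$ and $\|\Sigma_k\|$ are at most $e^{O(h)}$. By (2), so is $\|\Sigma^d_{N-1}\|$. Both costs are therefore at most $O(h)$, independently of $T$.

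Take $T$ to be a sufficiently large constant multiple of $h$. The gap between the two cases is then at least $T\ge N/(3\ell)$, and the instance has polynomial size. A trajectory within $N/(4\ell)$ of the optimum has $t=0$ whenever that is possible. ∎

*Proof of Theorem 2(b).* Use sensors $z=g-Ks+v$ with $R=I$. Then $D_x=I$ and $M_x=0$, so $P_k=\operatorname{Cov}(s_k)$ in the reduced model. Since $\kappa=1$, a choice of $K$ realizes any rational pair $(a,b)$ in
$$\xi_{k+1}=a\xi_k+b^{\mathrm T}\eta_k+\omega_k^\xi .$$
Put $\alpha=\sum_i\nu_i$ and $N=T+q+2$. Below, the size of a random vector means its root mean square norm.

Let $\zeta$ be a coordinate of $\eta_T$ of largest variance. Since $\operatorname{Cov}(\eta_1)\succ0$ and $\|F_0^{T-1}\|\ge\rho_0^{T-1}$, its size is at least $c\rho_0^T$. Define $b_i$ and $\Theta$ by
$$\mathbb E[\zeta\mid\eta_{T+i}]=b_i^{\mathrm T}\eta_{T+i},\qquad \mathbb E[\eta_{N-1}\mid\eta_N]=\Theta\eta_N .$$
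They are rational and computable in polynomial time. By Lemma 2(c), the errors of these estimates have size at most $\mathrm{poly}(N)$.

Build a layered graph that uses

- $(a,b)=(0,0)$ at times $1,\dots,T$;
- a choice of $(1,\pm\nu_ib_i)$ at time $T+i$, for $i=1,\dots,q$;
- $(1,0)$ at time $N-1$, realized by a fixed matrix $K'$.

For a trajectory with signed sum $t$,
$$\xi_N=t\zeta+(\text{a term of size at most }\alpha\,\mathrm{poly}(N)).\tag{7}$$
By Lemma 1,
$$J=\log\det\operatorname{Cov}(\eta_N)+\log\operatorname{Var}(\xi_N\mid\eta_N).$$
The first term does not depend on the trajectory. The variance in the second is at least a positive constant, because $P_N\succeq Q_{ss}$. It is at most $\alpha^2\mathrm{poly}(N)$, by (7) and Lemma 2(c). Hence all state costs agree within $O(\log(\alpha N))$.

It remains to choose the sensor at time $N$. Let $\bar g_N$ be the $g$ block of the predicted error, so that $\bar\Sigma_N=\operatorname{Cov}(\bar g_N,s_N)$. By Lemma 1, $\bar g_N$ differs from $A's_{N-1}$ by a term of size $O(1)$, where $A'=A_{gg}K'+A_{gs}$. Also, $s_{N-1}$ differs from $\operatorname{diag}(1,\Theta)s_N$ by a term of size at most $\mathrm{poly}(N)$.

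Let $\mathbf f$ be the first unit vector of $\mathbf R^{n_d}$, and choose
$$K_N=A'\operatorname{diag}(1,\Theta)-\mathbf f\,\mathbf e^{\mathrm T}.$$
Then $\bar g_N-K_Ns_N$ equals $\mathbf f\xi_N$ up to a term of size $\mathrm{poly}(N)$. Since $C_{x_N}G=I$, equation (2) reads
$$\Sigma^d_{N-1}=I+\operatorname{Cov}(\bar g_N-K_Ns_N).$$

Take $T$ to be a sufficiently large constant multiple of $\lceil q+\log\alpha\rceil$. By (7), $\log\det\Sigma^d_{N-1}$ is at most $O(\log(\alpha N))$ if $t=0$, and at least $2T\log\rho_0-O(1)$ if $t\ne0$. The joint costs in the two cases therefore differ by at least $T\log\rho_0\ge\frac N2\log\rho_0$. The claim follows with $c=\frac14\log\rho_0$. ∎

### E. Proofs for results in Section III-C

*Proof of Lemma 7.* Note that $F_xs\in\mathcal D$ if and only if $s\in\mathcal D$. By Lemma 1, $\Sigma_k$ is bounded if and only if $P_k$ is bounded.

*Necessity.* Suppose $P_k\preceq\beta I$ along some trajectory. From some time $k_0$ on, it stays in one component $\mathcal K$. Choose $\gamma\in(0,1)$ with $Q_{ss}\succeq\gamma\beta I$. Lemma 1 gives $F_{x_k}Z_kF_{x_k}^{\mathrm T}\preceq(1-\gamma)P_{k+1}$, or equivalently
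$$F_{x_k}^{\mathrm T}Y_{k+1}F_{x_k}\preceq(1-\gamma)(Y_k+M_{x_k}).$$
Along a hidden orbit, $s_k^{\mathrm T}Y_ks_k$ therefore decays geometrically. Since $Y_k\succeq I/\beta$, every orbit hidden from time $k_0$ tends to zero.

Suppose (i) fails at some vertex. We have $F_x\mathcal V_x\subseteq\mathcal V_{x'}$ for every edge $x\to x'$ of $\mathcal K$, so (i) also fails at $x_{k_0}$. This gives a hidden orbit that does not decay, a contradiction.

Suppose (ii) fails. Then the orbit of $\mathbf e$ is hidden, and all $a_x$ on $\mathcal K$ are nonzero. Every walk decomposes into a simple path and cycles, so $\prod|a_x|$ is bounded below over all walks in $\mathcal K$. This is again a contradiction.

*Sufficiency.* For a finite walk $\pi$ in $\mathcal K$, let $\mathcal H(\pi)$ be the subspace of initial vectors hidden along $\pi$. Suppose it contains some $s\notin\mathcal D$. At the last vertex $x$ of $\pi$, the orbit of $s$ lies outside $\mathcal D$, and hence outside $\mathcal V_x$. Some extension of $\pi$ then reveals $s$ and lowers $\dim\mathcal H(\pi)$. After at most $m$ extensions, $\mathcal H(\pi)\subseteq\mathcal D$.

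Extend $\pi$ to a closed walk. If $\kappa=1$, use (ii) to ensure that this walk either visits a vertex with $M_x\mathbf e\ne0$ or has $\prod|a_x|<1$. The second alternative is obtained by repeating a contracting cycle often enough.

Follow the closed walk periodically. Let $\Phi$ be the transition matrix over one period, and let $\mathcal O$ be the stacked observation matrix. Suppose $\Phi$ has an unobservable eigenvector, possibly complex, whose eigenvalue has modulus at least one. Its real and imaginary parts lie in $\mathcal D$, which forces its $\eta$ part to vanish.

Thus $\kappa=1$, the eigenvector is a multiple of $\mathbf e$, and $\prod|a_x|\ge1$. Its orbit is then a nonzero multiple of $\mathbf e$ at every step, and is revealed at the vertex with $M_x\mathbf e\ne0$. This is a contradiction.

So $(\Phi,\mathcal O)$ is detectable. An observer updated once per period then has bounded error covariance in the reduced model, and the Kalman predictor is no worse. Hence $P_k$ is bounded. ∎

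*Proof of Theorem 3.* (a) We test the conditions of Lemma 7 on each reachable component. Starting from $\mathcal V_x=\ker M_x$, iterate
$$\mathcal V_x\leftarrow\{s\in\ker M_x:\ F_xs\in\mathcal V_{x'}\text{ for all edges }x\to x'\text{ in }\mathcal K\}.$$
The total dimension decreases until the iteration stops, so there are at most $m|\mathcal X|+1$ rounds. Each subspace is the kernel of at most $m$ rows taken from products $M_{x_j}F_{x_{j-1}}\cdots F_{x_1}$ of polynomial length. All numbers therefore have polynomially many bits.

The set $\mathcal D\cap\mathbf Q^m$ is a rational subspace fixed by the target, so (i) can be tested on a rational basis of $\mathcal V_x$. For (ii), dynamic programming finds the least value of $\prod|a_x|$ over closed walks of length at most $|\mathcal X|$.

(b) Take a finite family of integer matrices, of size $2\times2$ if $\kappa=2$ and $3\times3$ otherwise. Pad them with zeros to size $\kappa$. By Lemma 6(a), implement each by a block of $\ell$ sensors. At $x_0$ and at the end of each block, the control selects the next block.

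If some product of $r$ matrices is zero, repeat it forever. Then $\Phi_{k,j}=0$ whenever $k-j\ge2r\ell$. Hence $\Xi_k$ is bounded, and so is $\Sigma_k$.

If no product of at most $r$ matrices is zero, each such product has Frobenius norm at least one. Every trajectory then has $\operatorname{Tr}\Xi_{r\ell+1}\ge r$. Lemmas 1 and 6(b) give
$$\sup_k\|\Sigma_k\|\ge cr.\tag{8}$$
Thus bounded tracking is possible exactly when the family is mortal, which is undecidable.

Finally, by (8), a computable bound on the least achievable peak would give a computable bound on the length of a shortest zero product. That would decide mortality. ∎
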